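# EXTREME RANDOMIZED STRATEGIES AND THE EXACT NOISE THRESHOLD FOR YOUNG'S RELAXATION IN LÉVY-DRIVEN CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which additive Lévy noises make randomized (or relaxed) controls unnecessary. We consider finite-horizon systems in \(\mathbb R^d\), in the weak formulation, with a Borel, square-integrable controlled drift. Let \(\Psi\) be the characteristic exponent of the noise. We show that randomization can be eliminated from every such system if and only if \(\liminf_{|\xi|\to\infty}\operatorname{Re}\Psi(\xi)/|\xi|>0\). Under this condition, the extreme occupation measures subject to finitely many moment constraints are deterministic, and every relaxed control has the same state-action distributions, at almost every time, as an ordinary control. No convexity or continuity is assumed. If the condition fails, there is a two-action system and a closed set in which a relaxed control spends nearly all of its time, while every ordinary control spends none. The same condition is necessary and sufficient for the uncontrolled equation to have a weak solution for every bounded Borel time-dependent drift.

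**Key words.** relaxed controls, extreme points, occupation measures, constrained control problems, Lévy processes, entropy estimates

**AMS subject classifications.** 93E20, 49J45, 46A55, 60G51, 60H10

## 1. Introduction

Young's relaxation technique enlarges a problem by admitting randomized strategies, solves the enlarged problem, and then tries to return to a deterministic solution. González-Hernández and Hernández-Lerma [8] approached the last step through extreme points. For constrained Markov control processes they fixed the state distribution and examined the strategies compatible with it. They also noted the lack of general conditions giving deterministic optimal strategies [8, Remark 6.3].

For discounted or uniformly absorbing discrete-time models with finitely many criteria, nonatomicity is now known to suffice [4, 6]. Here we answer the corresponding question in continuous time for systems with additive Lévy noise.

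**The relaxation question.** Consider the system

\[
dX_t=b(t,X_t,a_t)\,dt+dL_t,\qquad 0\le t\le T,\tag{1.1}
\]

where \(L\) is a Lévy process in \(\mathbb R^d\) with \(Ee^{i\xi\cdot L_t}=e^{-t\Psi(\xi)}\). In its relaxation, the action \(a_t\) is replaced with a probability measure (p.m.) and the drift is averaged.

Without noise the relaxation adds new behavior: the system \(\dot x=\pm1\) can stand still only by randomizing. The classical remedy is the Filippov–Roxin convexity condition. We ask which noises make that condition superfluous. The answer is

\[
\liminf_{|\xi|\to\infty}\frac{\operatorname{Re}\Psi(\xi)}{|\xi|}>0.\tag{1.2}
\]

Thus the noise must be at least as strong as Cauchy noise at all high frequencies. A nondegenerate \(\alpha\)-stable process satisfies (1.2) exactly when \(\alpha\ge1\). In particular, neither nonatomicity nor smoothness of the densities of \(L_t\) is enough. Unbounded variation is not enough either, as the Lévy measure \(1_{\{|y|<1/2\}}\,dy/(y^2\log(1/|y|))\) on \(\mathbb R\) shows.

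**Contributions of this paper.** Our main result, Theorem 2.3, states that (1.2) is equivalent to each of several forms of elimination of randomization. It applies to all Lévy processes in all dimensions.

Sufficiency is proved in sections 3–5. The main tool, Theorem 3.1, is an entropy bound for the law of a Lévy process satisfying (1.2) plus an arbitrary adapted square-integrable drift. The drift need not be small, even in the critical case in which drift and noise have the same order. Necessity is proved in section 6. Section 7 gives existence theorems for constrained and mean-field problems.

**Related literature.** The standard existence theorems for ordinary optimal controls assume convexity [5, 9]. So do their mean-field versions [13], including recent ones with jumps [14]. Without convexity, the chattering lemma gives only an approximation. For nondegenerate Brownian noise, the extreme discounted and ergodic occupation measures are known to be deterministic; see [2].

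Theorem 3.1 plays the role of Krylov's estimates [11], which were extended to stable integrals with drift by Kurenok [12]. The comparison of \(\operatorname{Re}\Psi(\xi)\) with \(|\xi|\) goes back to Tanaka, Tsuchiya, and Watanabe [17]. They treated bounded measurable drifts on the line when the ratio in (1.2) tends to infinity, and found nonuniqueness for stable indices below one. For isotropic Cauchy noise and bounded drift, Silvestre [16] proved Hölder estimates for the backward equation. We know of no earlier density estimate under (1.2) alone, and of no earlier converse.

We borrow several devices. The preservation of marginals by a discrete-time Markov rule is due to Derman and Strauch [3]. Steering by comparing a hidden uniform variable with its conditional median appears in Prokaj, Rásonyi, and Schachermayer [15]. Lemma 5.1 is a representation theorem of the type proved by von Weizsäcker and Winkler [19]. The information identities used in section 3 are classical [1, 18].

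## 2. Constrained sets of occupation measures

Fix \(T>0\), a p.m. \(\gamma\) on \(\mathbb R^d\), and an exponent \(\Psi\). Let \(S:=[0,T]\times\mathbb R^d\). On a filtered probability space, \(L\) always denotes an adapted Lévy process with exponent \(\Psi\) such that \(L_t-L_s\) is independent of \(\mathcal F_s\) for \(s<t\). Weak solutions of equations are understood in this sense.

A *control model* consists of:

- a Borel space \(A\) of actions;
- a Borel set \(\mathbb K\subset S\times A\), with sections \(A(t,x)\), that contains the graph of a Borel map from \(S\) to \(A\);
- a Borel function \(b:\mathbb K\to\mathbb R^d\).

**Definition 2.1.** A *relaxed process* consists of a filtered probability space carrying \(L\), an adapted process \(X\) with \(X_0\sim\gamma\), and a progressively measurable process \(q_t\) of p.m.'s on \(A\). We require that \(q_t(A(t,X_t))=1\) almost everywhere (a.e.), that the *energy*

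\[
E\int_0^T\!\!\int_A|b(t,X_t,a)|^2q_t(da)\,dt
\]

is finite, and that

\[
X_t=X_0+\int_0^t\!\!\int_A b(s,X_s,a)\,q_s(da)\,ds+L_t .
\]

The process is *ordinary* if \(q_t=\delta_{a_t}\) a.e. for some \(A\)-valued process \(a_t\).

**Definition 2.2.** The *occupation measure* of a relaxed process is

\[
\mu(dt,dx,da):=E[\delta_{X_t}(dx)\,q_t(da)]\,dt .
\]

We denote by \(M\) the set of these measures. We call \(\mu\) *deterministic* if it is concentrated on the graph of a Borel map \(f:S\to A\).

An initial lottery shows that \(M\) is convex. As \(X\) is stochastically continuous, \(\mu\) determines the law of \(X_t\) for every \(t\). If \(\mu\) is deterministic, any process generating it is a weak solution of (1.1) with the Markov feedback \(a_t=f(t,X_t)\). Uniqueness of that solution is neither assumed nor asserted.

Given \(n\ge0\), real Borel functions \(c_1,\dots,c_n\) on \(\mathbb K\), and intervals \(I_1,\dots,I_n\) (possibly single points or half-lines), let

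\[
\Delta:=\Big\{\mu\in M\ \Big|\ c_i\in L^1(\mu)\text{ and }\int c_i\,d\mu\in I_i\ \ \forall i=1,\dots,n\Big\}.\tag{2.1}
\]

**Theorem 2.3.** *The following statements are equivalent.*

(a) *Condition (1.2) holds.*

(b) *In every control model, every extreme point of every set (2.1) is deterministic.*

(c) *In every control model, for each \(\mu\in M\) and \(c_1,\dots,c_n\in L^1(\mu)\), there is a deterministic \(\nu\in M\) with \(\int c_i\,d\nu=\int c_i\,d\mu\) for all \(i\).*

(d) *In every control model, each \(\mu\in M\) is the occupation measure of an ordinary process.*

(e) *For every bounded Borel \(b:S\to\mathbb R^d\), the equation \(dX_t=b(t,X_t)\,dt+dL_t\), \(X_0\sim\gamma\), has a weak solution.*

(f) *Whenever \(X_t=X_0+\int_0^tv_s\,ds+L_t\) is adapted, with \(X_0\sim\gamma\) and \(v\) bounded and progressively measurable, \(X_t\) has a density for almost every \(t\).*

Both directions have sharper forms. First, under (1.2) the control in (d) needs no external source of randomness.

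**Theorem 2.4.** *Suppose that (1.2) holds, and let \(\mu\in M\). There are times \(T=t_0>t_1>\cdots\downarrow0\), Borel maps \(F_k\), and an ordinary process with occupation measure \(\mu\) such that*

\[
a_t=F_k(t,X_t,X_{t_k},X_{t_{k+1}})\qquad\text{for }t_k\le t<t_{k-1},\ k\ge1.\tag{2.2}
\]

Second, without (1.2) there is a relaxation gap in the simplest possible model.

**Theorem 2.5.** *Suppose that (1.2) fails, and let \(0<\varepsilon<1\). There are a unit vector \(e\) and a closed Lebesgue-null set \(\Gamma\subset S\) such that, in the model \(A=\{-1,1\}\), \(\mathbb K=S\times A\), \(b(t,x,a)=ae\),*

(a) *every ordinary process satisfies \(\mu(\Gamma\times A)=0\);*

(b) *some relaxed process satisfies \(\mu(\Gamma\times A)\ge(1-\varepsilon)^2T\).*

*Moreover,*

(c) *there is a Borel drift with \(|b|\le1\) for which the equation in Theorem 2.3(e) has no weak solution.*

## 3. An entropy estimate

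Let \(\mathbb T:=\mathbb R^d/\mathbb Z^d\), and write \([x]\) for the class of \(x\) in \(\mathbb T\). Given a random vector \(X\) and a random element \(\zeta\) of a Borel space, let \(\operatorname{Ent}(X|\zeta)\) be the relative entropy of the law of \((\zeta,[X])\) with respect to \(\operatorname{law}(\zeta)\otimes dx\).

Condition (1.2) means that, for some \(c>0\) and \(c'\ge0\),

\[
\operatorname{Re}\Psi(\xi)\ge c|\xi|-c'\qquad\forall\xi\in\mathbb R^d.\tag{3.1}
\]

**Theorem 3.1.** *Assume (3.1). Let \(X_t=X_0+\int_0^tv_s\,ds+L_t\), where \(v\) is progressively measurable and square-integrable, and let \(X_0\) and \(\zeta\) be arbitrary \(\mathcal F_0\)-measurable variables. Then*

\[
\int_0^T\operatorname{Ent}(X_t|\zeta)\,dt\le C\Big(1+E\int_0^T|v_t|^2dt\Big),\tag{3.2}
\]

*where \(C\) depends only on \(d,T,c,c'\).*

The proof adds up the entropy balances at all spatial scales. The total effect of the noise turns out to be linear in the entropy, while that of the drift is only of the order of its square root.

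*Proof.* It suffices to treat constant \(\zeta\). Indeed, conditioning then gives (3.2) when \(\zeta\) takes finitely many values. The general case follows by monotone convergence of relative entropy along a refining, generating sequence of finite partitions.

Let \(B\) be an independent standard Brownian motion, and let \(k_r\) be the density of \([B_{r^2}]\). For \(0<r\le1\) define

\[
\rho_{t,r}(x):=Ek_r(x-X_t),\qquad g:=\sqrt{\rho_{t,r}}.
\]

For fixed \(r\), the function \(\rho=\rho_{t,r}\) is smooth and bounded away from zero, uniformly in \(t\). With integrals over \(\mathbb T\), put

\[
H(t,r):=\int\rho\log\rho,\qquad I(t,r):=\int\frac{|\nabla\rho|^2}{\rho}=4\int|\nabla g|^2,\qquad J(t,r):=\int\rho\,|D^2\log\rho|^2 .
\]

Since \(\partial_r\rho=r\Delta_x\rho\), integration by parts gives the usual identities [18]

\[
\partial_rH=-rI,\qquad\partial_rI=-2rJ .
\]

Also, \(I\le d/r^2\) and \(0\le H\le\log\max k_r\). The last bound is integrable over \(0<r<1\).

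Fix \(0<\epsilon<1\), and let

\[
D(t):=H(t,\epsilon)-H(t,1)=\int_\epsilon^1rI\,dr.
\]

Another integration by parts gives

\[
\int_\epsilon^1r^3J\,dr=-\frac12\int_\epsilon^1r^2\,\partial_rI\,dr\le D(t)+\frac d2.\tag{3.3}
\]

Let \(\mathcal L\) be the generator of \(L\). By Dynkin's formula, \(H(\cdot,r)\) is absolutely continuous and

\[
\partial_tH=\int\rho\,\mathcal L\log\rho+E[v_t\cdot Z_r],\qquad Z_r:=\nabla\log\rho_{t,r}(X_t+B_{r^2}).\tag{3.4}
\]

We integrate each term over \(\epsilon<r<1\).

*The drift term.* If \(r'<r\), then \(\nabla\rho_{t,r}\) is the convolution of \(\nabla\rho_{t,r'}\) with the law of \(B_{r^2}-B_{r'^2}\). Hence \(E[Z_{r'}\cdot Z_r]=I(t,r)\), as in [1]. It follows that

\[
E\Big|\int_\epsilon^1Z_r\,dr\Big|^2=2\int_\epsilon^1(r-\epsilon)I\,dr\le2D(t),
\]

and so

\[
\int_\epsilon^1E[v_t\cdot Z_r]\,dr\le\big(2D(t)\,E|v_t|^2\big)^{1/2}.\tag{3.5}
\]

*The noise term.* Concavity of the logarithm gives \(\mathcal L\log g\le\mathcal Lg/g\). As \(\int g^2=1\), Parseval's identity and (3.1) yield

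\[
\int\rho\,\mathcal L\log\rho\le2\int g\,\mathcal Lg=-2\sum_{\xi\in2\pi\mathbb Z^d}\operatorname{Re}\Psi(\xi)|\hat g(\xi)|^2\le2c'-2c\sum_\xi|\xi|\,|\hat g(\xi)|^2.\tag{3.6}
\]

We next need the inequality (cf. [7])

\[
\|\Delta_xg\|_2^2\le2dJ.\tag{3.7}
\]

To verify it, let \(\ell:=\log g\). Then

\[
\int g^2|\nabla\ell|^4=-\frac12\int g^2\operatorname{div}(|\nabla\ell|^2\nabla\ell)\le\Big(1+\frac{\sqrt d}2\Big)\int g^2|D^2\ell|\,|\nabla\ell|^2 .
\]

Thus \(\|g|\nabla\ell|^2\|_2\le(1+\sqrt d/2)\|gD^2\ell\|_2\). Since \(\Delta_xg=g(\Delta_x\ell+|\nabla\ell|^2)\) and \(\|gD^2\ell\|_2^2=J/4\), we obtain (3.7).

Let \(\eta:=1/(4\sqrt d)\). The inequality \(y\ge y^2-y^4\) for \(y\ge0\) gives

\[
|\xi|\ge\eta r|\xi|^2-\eta^3r^3|\xi|^4.
\]

Therefore, by (3.7) and (3.3),

\[
\int_\epsilon^1\sum_\xi|\xi|\,|\hat g(\xi)|^2dr\ge\frac\eta4D(t)-2d\eta^3\Big(D(t)+\frac d2\Big)=\frac\eta8\Big(D(t)-\frac d2\Big).\tag{3.8}
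\]

*Completion of the proof.* Set \(\kappa:=c\eta/4\). From (3.4)–(3.6) and (3.8),

\[
\frac d{dt}\int_\epsilon^1H(t,r)\,dr\le2c'+\frac{\kappa d}2-\frac\kappa2D(t)+\frac1\kappa E|v_t|^2 .
\]

The integral on the left lies between \(0\) and a constant depending only on \(d\), and so does \(H(t,1)\). Integration in \(t\) therefore bounds \(\int_0^TH(t,\epsilon)\,dt\) by the right-hand side of (3.2), uniformly in \(\epsilon\). Lower semicontinuity of entropy and Fatou's lemma give (3.2). □

We will use (3.2) through the following elementary fact. If \(F\ge0\) and \(\int F\log F\,d\lambda\le C'\), where \(\lambda\) has total mass at most \(T\), then

\[
\int_GF\,d\lambda\le K\lambda(G)+\frac{C'+T}{\log K}\qquad\text{for all measurable }G\text{ and }K>1.\tag{3.9}
\]

**Corollary 3.2.** *In the setting of Theorem 3.1, \(X_t\) has a density for almost every \(t\), and \((X_s,X_t)\) has a density for almost every pair \(s<t\).*

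*Proof.* If \([X_t]\) has a density, so does \(X_t\). This gives the first statement. For the second, apply Theorem 3.1 on \([s,T]\) with \(\zeta=X_s\), and use the first statement and Fubini's theorem. □

## 4. Extreme points

We first reduce all models to one. Regard \(A\) as a Borel subset of the Hilbert cube \(\mathbb H\). The *universal model* has action space \(U:=\mathbb R^d\times\mathbb H\), with every action feasible, and the action \(w=(v,a)\) produces the drift \(v\). Let \(\mathcal U\) be its set of occupation measures, with the topology of weak convergence. Let \(\mathcal U_C\) be the subset on which \(\int|v|^2d\mu\le C\).

The map

\[
\iota(t,x,a):=(t,x,b(t,x,a),a)
\]

identifies \(M\) with the set of measures in \(\mathcal U\) concentrated on the Borel set \(\iota(\mathbb K)\). In particular, \(M\) is a face of \(\mathcal U\).

The next lemma is standard and does not require (1.2).

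**Lemma 4.1.** *Consider a sequence of relaxed processes of the universal model, with energies at most \(C\) and with initial laws converging weakly to \(\gamma\). Along a subsequence, the laws of \((X_0,L,q_t(dw)dt)\) converge to the law of a relaxed process with initial law \(\gamma\) and energy at most \(C\). The occupation measures and the law of each \(X_t\) converge as well. In particular, \(\mathcal U_C\) is compact.*

*Proof.* The energy bound gives tightness, with the Skorokhod topology for \(L\). By Skorokhod's representation we may assume almost sure convergence of a subsequence. The energy bound passes to the limit by Fatou's lemma.

Since \(L\) has no fixed jumps, the independence of \(L_t-L_s\) from the history of the triple up to time \(s\) also passes to the limit. Differentiation from the left gives a progressively measurable version of the limit \(q\).

The integrated drifts converge in probability at each time, because truncating \(v\) at level \(K\) changes them by at most \(C/K\) in mean. Thus each \(X_t\) converges in probability. Finally, the limit path has only countably many jumps, so the integrals of bounded Lipschitz functions against the occupation measures converge. □

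The main step is to split an occupation measure on any time interval where it randomizes.

**Proposition 4.2.** *Assume (1.2). Let \(\mu\in\mathcal U\), and suppose that its restriction to the time interval \(I=(s,s')\) is not concentrated on a graph. Then \(\mu=(\mu^++\mu^-)/2\), where \(\mu^\pm\in\mathcal U\) agree on \([0,s]\) and differ on \(I\).*

The idea is to correlate the action with a label drawn at time zero, without changing the law of the state-action pair. This is possible because, by Theorem 3.1, the state cannot determine the label.

*Proof.* Let \(\varphi(dw|t,x)\) be the conditional law of the action under \(\mu\). It is not a Dirac measure on a set of positive measure over \(I\). Hence there is a coordinate half-space \(W\subset U\), whose boundary is null for the action marginal of \(\mu\), such that

\[
\beta:=\int_I|h-p|\,d\mu>0,\qquad\text{where } h:=1_W(w),\quad p(t,x):=\varphi(W|t,x).
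\]

Here \(\int_I\) denotes integration over \(\{t\in I\}\). Let \(\mathcal E\) be the energy of \(\mu\).

*Step 1: discretization.* Take a relaxed process generating \(\mu\). Fix \(\epsilon>0\) and an integer \(N\). Put \(\tau:=T/N\), \(s_j:=j\tau\), and \(j(t):=\lfloor t/\tau\rfloor\).

Let \(w_0\) be a fixed action with \(v_0=0\). Conditionally on the process, draw independent actions \(w_j=(v_j,a_j)\), \(j\ge1\), with laws

\[
\bar q_j:=\tau^{-1}\int_{s_{j-1}}^{s_j}q_t\,dt.
\]

With an independent standard Gaussian vector \(Z\), set

\[
x_j:=X_0+\epsilon Z+\tau\sum_{i<j}v_i+L_{s_j}.
\]

Let \(\pi_j\) be the law of \((x_j,w_j)\), and let \(\pi:=dt\,\pi_{j(t)}\). Then \(\int|v|^2d\pi\le\mathcal E\), and \((x_j,w_j)\) is independent of \(L_{s_{j+1}}-L_{s_j}\).

Let \(N\to\infty\). The sampling error in \(\tau\sum v_i\) has second moment at most \(\tau\mathcal E\), so \(x_{j(t)}-\epsilon Z\to X_t\) in \(dt\otimes P\)-measure. By Lebesgue differentiation, \(\int F\,d\bar q_{j(t)}\to\int F\,dq_t\) in \(L^1(dt\otimes P)\) for every bounded Borel \(F\). Hence \(\pi\) converges weakly to \(\mu^\epsilon\), the convolution of \(\mu\) in \(x\) with the law of \(\epsilon Z\). Since translation of a Gaussian density is continuous in \(L^1\), the \((t,x,h)\)-marginals converge in total variation.

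Choose \(\epsilon_k\to0\), and then \(N_k\to\infty\) so fast that the resulting measures \(\pi^k\) converge weakly to \(\mu\) and the total variation errors above tend to zero. Let \(p^k(t,x)\) be the conditional mean of \(h\) under \(\pi^k\). For every continuous \(g:S\to[0,1]\),

\[
\limsup_k\int|p^k-g|\,d\pi^k\le\int|p-g|\,d\mu.\tag{4.1}
\]

Indeed, the integral on the left is the total variation norm of the projection of \((h-g)\pi^k\) on \(S\). The corresponding norm for \(\mu^{\epsilon_k}\) is at most \(\int E|p(t,x)-g(t,x+\epsilon_kZ)|\,d\mu\).

*Step 2: the label.* Fix \(k\). On a new space take the following independent objects: a uniform variable \(\zeta\) on \([0,1]\), a vector \(y_0\) with the law of \(x_0\), the noise \(L\), and auxiliary uniform variables. We define new actions, again denoted \(w_j=(v_j,a_j)\), and states

\[
y_{j+1}:=y_j+\tau v_j+L_{s_{j+1}}-L_{s_j},
\]

in such a way that \((y_j,w_j)\sim\pi_j\). Suppose that \(y_j\) has the law of \(x_j\).

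- If \(s_j<s\), draw \(w_j\) from \(\pi_j(\cdot|y_j)\) without using \(\zeta\).
- If \(s_j\ge s\), let \(z_j(y)\) be a \((1-p^k(s_j,y))\)-quantile of the conditional law of \(\zeta\) given \(y_j=y\). Put \(h_j=1\) if \(\zeta>z_j(y_j)\) and \(h_j=0\) if \(\zeta<z_j(y_j)\). Break ties at random so that \(E[h_j|y_j]=p^k(s_j,y_j)\). Then draw \(w_j\) from the conditional law of \(w\) under \(\pi_j\) given \(x=y_j\) and \(h=h_j\).

In both cases \((y_j,w_j)\sim\pi_j\). Thus \(y_{j+1}\) has the law of \(x_{j+1}\), and the induction continues.

In the second case, \(h_j-p^k\) has conditional mean zero given \(y_j\), and its product with \(\zeta-z_j(y_j)\) is nonnegative. Consequently,

\[
E\big[(\zeta-\tfrac12)(h_j-p^k)\big]=E\big[\,|\zeta-z_j(y_j)|\,|h_j-p^k|\,\big].\tag{4.2}
\]

*Step 3: the label stays hidden.* Interpolate the \(y_j\) by a process \(Y\) that is driven by \(L\), has drift \(2v_j\) on the first half of \([s_j,s_{j+1}]\), and has no drift on the second half. On the second half only independent noise is added, so \(\operatorname{Ent}(Y_t|\zeta)\) is nonincreasing there. Theorem 3.1 therefore gives

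\[
\tau\sum_{j\ge1}\operatorname{Ent}(y_j|\zeta)\le2C(1+2\mathcal E).\tag{4.3}
\]

By tightness, choose an integer \(R\) such that \(\pi^k\{x\notin[-R,R)^d\}\le\beta/8\) for all \(k\). For \(\delta>0\), the set

\[
\{(z,[y])\mid y\in[-R,R)^d,\ |z-z_j(y)|<\delta\}
\]

has Lebesgue measure at most \(2\delta(2R)^d\). By (4.3) and (3.9), there is a \(\delta>0\), independent of \(k\), such that

\[
\tau\sum_{j\ge1,\ s_j\ge s}P\big(|\zeta-z_j(y_j)|<\delta\big)\le\beta/4.\tag{4.4}
\]

Let \(Q^k:=dt\,\operatorname{law}(\zeta,y_{j(t)},w_{j(t)})\), and write \(z\) for its label coordinate. Take a continuous \(g:S\to[0,1]\), and put \(\eta:=\int|p-g|\,d\mu\). By (4.2) and (4.4),

\[
\int_I(z-\tfrac12)(h-g)\,dQ^k\ge\delta\Big(\int_I|h-p^k|\,d\pi^k-\frac\beta4\Big)-\frac12\int|p^k-g|\,d\pi^k-O(\tau).
\]

Weak convergence and (4.1) give \(\liminf_k\int_I|h-p^k|\,d\pi^k\ge\beta-2\eta\). Since \(\delta\) does not depend on \(g\), we can fix \(g\) with \(\eta\) so small that

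\[
\liminf_k\int_I(z-\tfrac12)(h-g)\,dQ^k\ge\delta\Big(\frac{3\beta}4-2\eta\Big)-\frac\eta2>0.\tag{4.5}
\]

*Step 4: the limit.* The process

\[
Y'_t:=y_0+\int_0^tv_{j(r)}\,dr+L_t
\]

is an ordinary process of the universal model, with initial law converging to \(\gamma\). Moreover, \(Y'_t-y_{j(t)}\to0\) in measure.

Multiply the underlying probability by \(2\zeta\) or by \(2(1-\zeta)\). This preserves the initial law and the Lévy property, and the energy stays at most \(2\mathcal E\). By Lemma 4.1, along a subsequence the \((t,x,w)\)-marginals of \(2zQ^k\) and \(2(1-z)Q^k\) converge to measures \(\mu^+,\mu^-\in\mathcal U\).

Their average is \(\mu\). They agree on \([0,s]\), because the label is not used before time \(s\). Finally, \(1_I(h-g)\) is continuous \(\mu^\pm\)-a.e., since \(\mu^\pm\le2\mu\). Thus (4.5) gives \(\int_I(h-g)\,d(\mu^+-\mu^-)>0\). □

*Proof of* (a)⇒(b) *in Theorem 2.3.* Suppose that \(\mu\in\Delta\) is not deterministic. Its time marginal is nonatomic, so there are \(n+1\) disjoint time intervals on each of which it randomizes.

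Proposition 4.2 gives splittings \(\mu_j^\pm\), \(j=0,\dots,n\). They belong to the face \(M\) and are dominated by \(2\mu\). Each signed measure \(\lambda_j:=\mu_j^+-\mu\) vanishes before its own interval but not on it. Hence the \(\lambda_j\) are linearly independent.

Choose numbers \(r_j\) with \(\sum|r_j|=1\) such that \(\lambda:=\sum r_j\lambda_j\) annihilates \(c_1,\dots,c_n\). The measures \(\mu\pm\lambda\) are convex combinations of the \(\mu_j^\pm\), so they are distinct elements of \(\Delta\). Thus \(\mu\) is not extreme. □

## 5. Elimination of randomization

The following lemma does not require (1.2).

**Lemma 5.1.** *Let \(\mu\in M\) and \(c_1,\dots,c_n\in L^1(\mu)\). Define \(\Delta\) by (2.1) with \(I_i=\{\int c_i\,d\mu\}\). Then \(\mu\) is the barycenter of a p.m. carried by the extreme points of \(\Delta\).*

*Proof.* Let \(\mathcal R\) be the set of p.m.'s \(\Pi\) on \(\mathcal U\) with barycenter \(\mu\). Each of them is carried by \(M\) and satisfies \(\Pi(\mathcal U_C)\ge1-C^{-1}\int|v|^2d\mu\). By Lemma 4.1 and Prohorov's theorem, \(\mathcal R\) is compact.

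The function

\[
\Pi\mapsto\int\Big|\int c_i\,d\nu-\int c_i\,d\mu\Big|\,\Pi(d\nu)
\]

is continuous on \(\mathcal R\). Indeed, replacing \(c_i\) in the first inner integral with a bounded continuous \(F\) changes it by at most \(\|c_i-F\|_{L^1(\mu)}\), uniformly in \(\Pi\). Therefore \(\mathcal R_0:=\{\Pi\in\mathcal R\mid\Pi(\Delta)=1\}\) is compact. It contains \(\delta_\mu\).

Choose continuous functions \(F_j\), with \(|F_j|\le1\), that separate finite measures. The function \(V(\nu):=\sum_j2^{-j}(\int F_j\,d\nu)^2\) is bounded, continuous, and strictly convex on \(\mathcal U\). Let \(\Pi\) maximize \(\int V\,d\Pi\) on \(\mathcal R_0\).

The nonextreme points of \(\Delta\) form an analytic set. By the Jankov–von Neumann theorem [10, Theorem 18.1], they can be written, in a universally measurable way, as midpoints of distinct elements of \(\Delta\). If they had positive \(\Pi\)-measure, this splitting would give an element of \(\mathcal R_0\) with a larger integral of \(V\). □

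*Proof of* (b)⇒(c) *in Theorem 2.3.* By Lemma 5.1, the set \(\Delta\) defined there has an extreme point. By (b), that point is deterministic. □

*Proof of Theorem 2.4.* By Lemma 5.1 with \(n=0\) and the implication (a)⇒(b), we can write \(\mu=\int_0^1\nu_z\,dz\), where \(z\mapsto\nu_z\in M\) is Borel and each \(\nu_z\) is deterministic. Disintegrating \(dz\,\nu_z(dt,dx,da)\) with respect to \((z,t,x)\) gives a Borel map \(f(z,t,x)\in A(t,x)\) on whose graph this measure is concentrated.

By Lemma 4.1, the pairs formed by the law of a relaxed process of the universal model and its occupation measure make up a \(\sigma\)-compact set. We can therefore select measurably, for almost every \(z\), a law generating \(\nu_z\). Mixing these laws gives an ordinary process \(X^\circ\) with occupation measure \(\mu\) and control \(f(\zeta,t,X_t^\circ)\), where \(\zeta\) is uniform and \(\mathcal F_0\)-measurable. It remains to remove \(\zeta\).

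By Corollary 3.2 there are times \(T=t_0>t_1>\cdots\downarrow0\) such that \((X^\circ_{t_{k+1}},X^\circ_{t_k})\) has a density for every \(k\ge1\). For instance, choose \(t_k\) independently and uniformly in \((2^{-k}T,2^{1-k}T)\).

Applying a conditional distribution function to the first coordinate of \(X^\circ_{t_{k+1}}\) gives a uniform variable independent of \(X^\circ_{t_k}\). Composing with the conditional quantile function of \(\zeta\) given \(X^\circ_{t_k}\), we obtain a Borel map \(G_k\) such that

\[
\big(G_k(X^\circ_{t_{k+1}},X^\circ_{t_k}),X^\circ_{t_k}\big)\sim(\zeta,X^\circ_{t_k}).\tag{5.1}
\]

We now build \(X\) segment by segment. Given its path up to time \(t_k\), put \(\zeta_k:=G_k(X_{t_{k+1}},X_{t_k})\). Draw the segment on \([t_k,t_{k-1}]\) from the conditional law of the same segment of \(X^\circ\) given \((\zeta,X^\circ_{t_k})=(\zeta_k,X_{t_k})\). If the preceding segment has the same law as that of \(X^\circ\), then (5.1) yields

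\[
\big(\zeta_k,X|_{[t_k,t_{k-1}]}\big)\sim\big(\zeta,X^\circ|_{[t_k,t_{k-1}]}\big).\tag{5.2}
\]

These prescriptions are thus consistent, and Kolmogorov's extension theorem defines \(X\) on \((0,T]\).

Let \(a_t:=f(\zeta_k,t,X_t)\) on \([t_k,t_{k-1})\), and define the increments of \(L\) by (1.1). Each segment is conditionally independent of the earlier history given \((\zeta_k,X_{t_k})\). Together with (5.2), this shows that the increments of \(L\) have the required laws and are independent of the past of \(X\).

By (5.2), the energy is finite and the occupation measure is \(\mu\). Hence \(X_0:=\lim_{t\downarrow0}X_t\) exists almost surely and has law \(\gamma\). It is independent of \(L\), since it is determined by the path on \((0,t]\) for every \(t>0\). The control has the form (2.2). □

Theorem 2.4 gives (a)⇒(d), and Corollary 3.2 gives (a)⇒(f).

*Proof of* (a)⇒(e) *in Theorem 2.3.* Choose functions \(b_k\), Lipschitz on \(S\), such that \(|b_k|\le\sup|b|\) and \(b_k\to b\) Lebesgue-a.e. Let \(\mathcal N\) be the set of \(S\)-marginals of the measures in \(\mathcal U\) concentrated on \(\{|v|\le\sup|b|\}\). This set is tight. By (3.2) and (3.9), it is also uniformly absolutely continuous with respect to Lebesgue measure. Therefore

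\[
\eta_k:=\sup_{m\in\mathcal N}\int|b_k-b|\,dm\to0 .
\]

The equation with drift \(b_k\) can be solved pathwise. Let \(\mu\in\mathcal U\) be a limit point of the resulting occupation measures. For each \(l\) we have \(\int|v-b_l|\,d\mu\le\eta_l\), and so \(\int|v-b|\,d\mu\le2\eta_l\). Thus \(v=b(t,x)\) \(\mu\)-a.e., and any process generating \(\mu\) is a weak solution. □

## 6. Proof of Theorem 2.5

Suppose that (1.2) fails. Then there is a sequence of frequencies along which \(|\xi|\to\infty\), \(\operatorname{Re}\Psi(\xi)/|\xi|\to0\), and \(\xi/|\xi|\) converges to a unit vector \(e\). We will select a subsequence \(\xi_j\) and use short bursts of control to keep all the corresponding phases near zero.

Write

\[
\omega_j:=\xi_j\cdot e,\qquad R_j:=\operatorname{Re}\Psi(\xi_j),\qquad\theta_j(t,x):=\xi_j\cdot x+t\operatorname{Im}\Psi(\xi_j),
\]

so that \(\omega_j\to\infty\) and \(R_j/\omega_j\to0\). Let \(\langle\theta\rangle\in(-\pi,\pi]\) be the representative of \(\theta\) modulo \(2\pi\).

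The real Lévy process \(\Lambda^j_t:=\theta_j(t,L_t)\) satisfies \(Ee^{i\Lambda_t^j}=e^{-tR_j}\). Since \(\langle y\rangle^2\le5(1-\cos y)\),

\[
E\sin\Lambda_t^j=0,\qquad E(1-\cos\Lambda^j_t)\le tR_j,\qquad E\langle\Lambda^j_t\rangle^2\le5tR_j.\tag{6.1}
\]

All processes in this section have the form

\[
X_t=X_0+e\int_0^tv_r\,dr+L_t,\tag{6.2}
\]

with \(v\) progressively measurable and taking values in \([-1,1]\). Their phases are

\[
\Theta^j_t:=\theta_j(t,X_t)=\Theta_0^j+\omega_j\int_0^tv_r\,dr+\Lambda^j_t.
\]

**Choice of scales.** Put \(\delta_j:=\varepsilon4^{-j}/3\) and \(G_0:=[0,T)\). Suppose that \(G_{j-1}\) is a finite union of disjoint half-open intervals of a common length. First choose \(\alpha_j>0\) and \(K_j\ge\pi\) such that

\[
\alpha_j\le\varepsilon2^{-j},\qquad\omega_i\tau_i\alpha_j\le2^{-j}\delta_i\ \ \forall i<j,\qquad\pi^2e^{-2K_j/\pi}\le\delta_j^2/2.\tag{6.3}
\]

Then take \(\xi_j\) so far along the sequence that the common length is an integer multiple of some \(\tau_j\) satisfying

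\[
K_j\le\omega_j\alpha_j\tau_j\le2K_j,\qquad22R_j\tau_j\le\delta_j^2/2.\tag{6.4}
\]

This is possible because \(\omega_j\) can be made arbitrarily large and \(R_j/\omega_j\) arbitrarily small.

Divide \(G_{j-1}\) into cells of length \(\tau_j\). The initial part of each cell, of length \(\alpha_j\tau_j\), is called a *window of level \(j\)*. Removing these windows leaves \(G_j\). The set \(G:=\bigcap_jG_j\) has measure at least \((1-\varepsilon)T\).

Finally, define the closed sets

\[
\Gamma_J:=\{(t,x)\in S\mid|\langle\theta_j(t,x)\rangle|\le2^{-j}\ \ \forall j\le J\},\qquad\Gamma:=\bigcap_J\Gamma_J .
\]

Within any fixed bounded set, the \(j\)th condition holds on a set of measure \(O(2^{-j})\). Hence \(\Gamma\) is Lebesgue-null.

**Lemma 6.1.** *For every process (6.2), \(v_t=0\) \(dt\otimes P\)-a.e. on \(\{(t,X_t)\in\Gamma\}\).*

*Proof.* The process

\[
\sin\Theta^j_t-\int_0^t\big(\omega_jv_r\cos\Theta_r^j-R_j\sin\Theta_r^j\big)\,dr
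\]

is a martingale. Dividing by \(\omega_j\), we obtain

\[
E\Big[F\int_s^tv_r\cos\Theta^j_r\,dr\Big]\to0
\]

for all \(s<t\) and all bounded \(\mathcal F_s\)-measurable \(F\). The processes \(F1_{(s,t]}\) span a dense subspace of the progressively measurable elements of \(L^2(dt\otimes P)\). Thus \(v\cos\Theta^j\to0\) weakly in that space.

Now test against \(v_t1_\Gamma(t,X_t)\). As \(\cos\theta_j\to1\) on \(\Gamma\), we get \(E\int v_t^2\,1_\Gamma(t,X_t)\,dt=0\). □

**Lemma 6.2.** *Suppose that \(v=0\) a.e. on \(G\times\Omega\). Suppose also that, for each \(j\le J\),*

\[
E\langle\Theta^j_s\rangle^2\le\delta_j^2\quad\text{at the right endpoint }s\text{ of every window of level }j.\tag{6.5}
\]

*Then \(P((t,X_t)\in\Gamma_J)\ge1-\varepsilon\) for every \(t\in G\).*

*Proof.* Fix \(t\in G\) and \(j\le J\). Let \(s\) be the right endpoint of the window of level \(j\) in the cell containing \(t\). Between \(s\) and \(t\) the drift acts only in windows of higher level. By (6.3),

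\[
\omega_j\int_s^t|v_r|\,dr\le\omega_j\tau_j\sum_{k>j}\alpha_k\le\delta_j .
\]

By (6.1) and (6.4), \(E|\langle\Lambda_t^j-\Lambda_s^j\rangle|\le\delta_j\). Together with (6.5), these bounds give \(E|\langle\Theta_t^j\rangle|\le3\delta_j\). Hence \(P(|\langle\Theta^j_t\rangle|>2^{-j})\le\varepsilon2^{-j}\), and we sum over \(j\). □

*Proof of Theorem 2.5.* (a) An ordinary process has \(|v_t|=1\), so the claim follows from Lemma 6.1.

(b) Fix \(J\). On each window of level \(j\le J\), with left endpoint \(s\), use the constant velocity

\[
v=-\langle\Theta_s^j\rangle/(\omega_j\alpha_j\tau_j),
\]

and put \(v=0\) elsewhere. There are finitely many such windows, and \(|v|\le1\) by (6.4). At the end of a window of level \(j\), the phase \(\Theta^j\) equals the increment of \(\Lambda^j\) over that window, modulo \(2\pi\). Thus (6.1) and (6.4) give (6.5).

The relaxed control \(q_t(\{\pm1\}):=(1\pm v_t)/2\) produces this drift. By Lemma 6.2, its occupation measure gives \(\Gamma_J\times A\) mass at least \((1-\varepsilon)^2T\).

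Let \(J\to\infty\), and take a limit point \(\mu\) by Lemma 4.1. It belongs to \(M\), because \(\iota(\mathbb K)\) is closed in this model. As the sets \(\Gamma_J\) are closed and decreasing, \(\mu(\Gamma\times A)\ge(1-\varepsilon)^2T\).

(c) Define

\[
b(t,x):=\begin{cases}-\pi^{-1}\langle\theta_j(t,x)\rangle\,e&\text{if }t\text{ is in a window of level }j,\\ 1_\Gamma(t,x)\,e&\text{otherwise.}\end{cases}
\]

Suppose that a weak solution exists. By Lemma 6.1,

\[
v_t=1_\Gamma(t,X_t)=0\qquad\text{a.e. on }G\times\Omega.\tag{6.6}
\]

We will verify (6.5) for every \(j\). Lemma 6.2 then gives \(P((t,X_t)\in\Gamma)\ge1-\varepsilon\) for all \(t\in G\), which contradicts (6.6).

Let \(V_\eta\) be the convolution of \(\langle\cdot\rangle^2\) with a smooth probability density supported in \((0,\eta)\). Then \(|V_\eta'|\le2\pi\) and \(V_\eta''\le2\). Because the mollifier is one-sided, \(V_\eta'(\theta)\to2\langle\theta\rangle\) for every \(\theta\) as \(\eta\downarrow0\). Moreover,

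\[
V_\eta(\theta+y)-V_\eta(\theta)-V_\eta'(\theta)\sin y\le\langle y\rangle^2+2\pi|\langle y\rangle-\sin y|\le22(1-\cos y).
\]

By (6.1), the generator of \(\Lambda^j\) applied to \(V_\eta\) is therefore at most \(22R_j\).

Apply Dynkin's formula and let \(\eta\downarrow0\). The continuous function \(u(t):=E\langle\Theta^j_t\rangle^2\) satisfies

\[
u(t)-u(s)\le\int_s^t\Big(-\frac{2\omega_j}\pi u(r)+22R_j\Big)\,dr
\]

for all \(s<t\) in a window of level \(j\). At the right endpoint of the window, Gronwall's lemma, (6.3), and (6.4) give

\[
u\le\pi^2e^{-2K_j/\pi}+22R_j\tau_j\le\delta_j^2.
\]

This is (6.5). □

*Completion of the proof of Theorem 2.3.* We have shown that (a) implies each of (b)–(f), and that (b) implies (c). Suppose that (a) fails. Parts (a) and (b) of Theorem 2.5 disprove (d). With \(c_1=1_\Gamma\) they also disprove (c), and hence (b). Since \(\Gamma\) is null, Theorem 2.5(b) disproves (f). Finally, Theorem 2.5(c) disproves (e). □

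## 7. Constrained control problems

We can now complete Young's technique without a convexity hypothesis.

**Theorem 7.1.** *Suppose that (1.2) holds, \(A\) is a compact metric space, and \(\mathbb K=S\times A\).*

(a) *Let \(b\) be bounded and continuous, and let \(c_0,\dots,c_n\) be nonnegative and lower semicontinuous (l.s.c.). If the problem*

\[
\text{minimize}\int c_0\,d\mu\quad\text{subject to}\quad\int c_i\,d\mu\le\ell_i\ \ \forall i=1,\dots,n,\quad\mu\in M,
\]

*where \(\ell_1,\dots,\ell_n\in\mathbb R\), has a feasible point with finite cost, then it has a deterministic optimal solution.*

(b) *Let \(b(t,x,a,m)\) be bounded and continuous, where \(m\) ranges over the p.m.'s on \(\mathbb R^d\) with the weak topology. Let \(M'\) be the set of occupation measures of relaxed processes with drift \(b(t,x,a,\operatorname{law}(X_t))\), and suppose that \(M'\ne\emptyset\). Then every l.s.c. function from \(M'\) to \((-\infty,\infty]\) attains its minimum at the occupation measure of an ordinary process of the form (2.2).*

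*Proof.* (a) The set \(\iota(\mathbb K)\) is closed, so \(M\) is compact by Lemma 4.1. The cost integrals are l.s.c., and hence a relaxed optimum exists. Apply Theorem 2.3(c) to it with the functions \(c_0,\dots,c_n\).

(b) Given a sequence in \(M'\), use Lemma 4.1 to obtain \(\mu^k\to\mu\) in \(\mathcal U\), with state laws \(m_t^k\to m_t\) for every \(t\). Tightness, continuity of \(b\), and dominated convergence give

\[
\int|b(t,x,a,m^k_t)-b(t,x,a,m_t)|\,d\mu^k\to0.
\]

Thus \(v=b(t,x,a,m_t)\) \(\mu\)-a.e., and \(M'\) is compact.

Take a minimizer and freeze its state laws \(m_t\) in the drift. Theorem 2.4 gives an ordinary process for the frozen model with the same occupation measure. That process has the same state laws, so it solves the original equation. □

**Remark 7.2.** In part (b) the objective need not be linear or convex, and the value \(+\infty\) can encode any closed family of constraints on the occupation measure. Condition (1.2) is necessary for both parts: if it fails, take the model of Theorem 2.5, no constraints, and the l.s.c. cost \(c_0=1-1_\Gamma\).

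**Remark 7.3.** The dependence on the past in (2.2) cannot be removed in general. Let \(d=1\), \(X_0=0\), and \(b=a\in\{-1,1\}\), and let \(L\) be a standard Brownian motion. Equal randomization gives \(X_t\) the Gaussian density \(m_t\) of variance \(t\).

Suppose that a Markov feedback \(f\) gave the same state laws. The Fokker–Planck equation would imply \(\partial_x(f(t,\cdot)m_t)=0\) for almost every \(t\). By integrability \(f(t,\cdot)m_t=0\), which contradicts \(|f|=1\). Thus, under (1.2), Markov feedbacks suffice for finitely many constraints but not always for infinitely many.

## 8. Concluding remarks and open problems

For systems with additive Lévy noise, the single condition (1.2) decides whether extreme occupation measures are always deterministic, whether relaxation is always exact, and whether every bounded Borel drift admits a weak solution. Three questions are not settled by our arguments.

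First, all our solutions are weak. We do not know whether (1.2) gives uniqueness in law for every bounded Borel drift.

Second, the relaxation gap in Remark 7.2 uses an l.s.c. cost. For an unconstrained problem with a continuous cost, a condition weaker than (1.2) might be enough for an ordinary optimal control to exist.

Third, the proof of Theorem 3.1 uses the translation invariance of the noise. A characterization for state-dependent or controlled jump measures would need a further idea.
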